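# The worst-case attainable accuracy of unmodified conjugate gradients with constraint preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified conjugate gradient method for saddle point systems with homogeneous constraints, using the constraint preconditioner whose leading block is the identity. Let $\alpha<1/2$ be a lower bound for the spectrum of the leading block of the system on the null space of the constraints, and let the remaining data be uniformly well conditioned. If each operation may carry an arbitrary normwise relative error of order $\varepsilon$, then the worst-case error of the best primal iterate is $\varepsilon^{1/(2+2q)}$ as $\varepsilon\to0$, up to a power of $\log(1/\varepsilon)$. The number $q$ is explicit and behaves like $0.6627/\sqrt\alpha$ for small $\alpha$. The lower bound needs one adversarially chosen rounding error. It holds for matrices that already have the scaling proposed in the literature to ensure convergence and stability. In exact arithmetic, $q$ is the sharp exponent for the growth of the residual in terms of the primal error.

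## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and let $B\in\mathbb R^{n\times m}$ have rank $m<n$. We are concerned with the system and the preconditioner

$$Mt\equiv\begin{bmatrix}A&B\\B^T&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},\qquad P=\begin{bmatrix}I&B\\B^T&0\end{bmatrix}.\tag{1.1}$$

Although both matrices are indefinite, the preconditioned conjugate gradient method (PCG) can be applied [12, 5]. Let $Z$ be an orthonormal basis of $\mathcal N(B^T)$. In exact arithmetic, the primal iterates $x_k$ are those of ordinary CG for $H=Z^TAZ$. The full residual also depends on the value of the CG polynomial at $1$, which is an eigenvalue of $MP^{-1}$.

Rozložník and Simoncini [15] identified this dependence. They proposed scaling $A$ by its diagonal and then by a Rayleigh quotient, so that $1$ lies in the spectral interval of $H$. For such problems they state a Chebyshev bound for the residual [15, (8.4)]. Assuming that the computed residuals converge almost monotonically, they then use Greenbaum's theory [8] to predict an attainable accuracy proportional to the machine precision.

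Gould, Hribar and Nocedal [5] showed that large residuals cause cancellation in the projection, and modified the algorithm to prevent it. Projected methods are developed further in [6, 3], and the accuracy of segregated solvers is analyzed in [11]. For positive definite PCG, recent error bounds are given in [2]. The rounding failures of steepest descent and Lanczos constructed in [16] have condition number at least of order $1/\varepsilon$. None of these works determines what accuracy unmodified PCG guarantees on a well-conditioned system (1.1).

In this paper we determine that accuracy up to a logarithmic factor. Fix $0<\alpha<1/2$ and $\Lambda\ge2$. Let $\mathcal P(\alpha,\Lambda)$ be the class of problems (1.1), of any dimension, such that

$$H\succeq\alpha I,\qquad\|A\|\le\Lambda,\qquad\Lambda^{-2}I\preceq B^TB\preceq\Lambda^2I,\qquad0<\|f\|\le\Lambda\|Z^Tf\|.$$

Write $E_k=\|x-x_k\|_A/\|x\|_A$, and define $q=q(\alpha)$ by

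$$1+q=\max\Big\{\frac vu:\ u>0,\ v\ge0,\ \cosh v=\gamma\sinh u\Big\},\qquad\gamma=\sqrt{1/\alpha-1}.\tag{1.2}$$

We prove two results for PCG started from zero.

(i) In exact arithmetic the residuals satisfy $\|r_k\|\le CE_k^{-q}\|r_0\|$, and the exponent cannot be lowered.

(ii) Allow arbitrary relative errors of order $\varepsilon$, as specified in section 5. Let $\operatorname{acc}(\varepsilon)$ be the supremum of $\inf_kE_k$ over the class and over all such errors. Then, for small $\varepsilon$,

$$C^{-1}\varepsilon^{1/(2+2q)}\le\operatorname{acc}(\varepsilon)\le C\big(\varepsilon\log^{22}(1/\varepsilon)\big)^{1/(2+2q)}.\tag{1.3}$$

In the examples giving both lower bounds, $A$ has unit diagonal, $\kappa(A)<2/\alpha$, and $1$ is the mean eigenvalue of $H$. They show that [15, (8.4)] fails for any constant. They also show that the proposed scaling guarantees only a fraction $O(\kappa(A)^{-1/2})$ of the working digits. On a system of order 20 with $\kappa(A)<2000$, one relative error smaller than $2^{-53}$ stops the method while $E_k>0.68$.

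Section 2 splits the recurrence into components. Section 3 bounds the CG polynomial at $1$, and section 4 gives the examples. The two inequalities in (1.3) are proved in sections 5 and 6, and section 7 contains our conclusions.

Unmarked norms are 2-norms, and $e$ is the last column of an identity matrix. The letter $C$ and the symbol $O(\cdot)$ involve positive constants that depend only on $\alpha$ and $\Lambda$.

## 2. Indefinite preconditioning

Starting from $t_0=0$, $r_0=[f;0]$ and $p_{-1}=0$, PCG computes

$$\begin{aligned}z_k&=P^{-1}r_k,&\rho_k&=r_k^Tz_k,&p_k&=z_k+b_kp_{k-1},\\\sigma_k&=p_k^TMp_k,&t_{k+1}&=t_k+a_kp_k,&r_{k+1}&=r_k-a_kMp_k,\end{aligned}\tag{2.1}$$

where $b_0=0$, $b_k=\rho_k/\rho_{k-1}$, $a_k=\rho_k/\sigma_k$ and $t_k=[x_k;y_k]$.

Let $B=UR_B$ be a thin QR factorization, and put $A_{21}=U^TAZ$ and $A_{22}=U^TAU$. The *coordinates* of a vector $[r^{(1)};r^{(2)}]$ are $(Z^Tr^{(1)},U^Tr^{(1)},R_B^{-T}r^{(2)})$. This change of variables, the matrix $P$, and their inverses have norm $O(1)$.

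Let $(s_k,w_k,c_k)$ be the coordinates of $r_k$, and $(d_k,d_k^w,d_k^c)$ those of $Pp_k$. Then $p_k^{(1)}=Zd_k+Ud_k^c$ and $Mp_k=Pp_k+[(A-I)p_k^{(1)};0]$. Hence (2.1) becomes

$$\begin{aligned}d_k&=s_k+b_kd_{k-1},&s_{k+1}&=s_k-a_k(Hd_k+A_{21}^Td_k^c),\\d_k^w&=w_k+b_kd_{k-1}^w,&w_{k+1}&=w_k-a_k\big(d_k^w+A_{21}d_k+(A_{22}-I)d_k^c\big),\\d_k^c&=c_k+b_kd_{k-1}^c,&c_{k+1}&=c_k-a_kd_k^c.\end{aligned}\tag{2.2}$$

For arbitrary vectors $r_k$ and $p_k$ we also have

$$r_k^TP^{-1}r_k=\|s_k\|^2+O(\|c_k\|\|r_k\|),\qquad p_k^TMp_k=d_k^THd_k+O(\|d_k^c\|\|p_k\|).\tag{2.3}$$

In exact arithmetic $c_k=d_k^c=0$. The first line of (2.2) is then CG for $H$, and $E_k=\|s_k\|_{H^{-1}}/\|s_0\|_{H^{-1}}$. Let $\phi_k(\lambda)=\prod_{i=1}^k(1-\lambda/\theta_i)$ be its residual polynomial, with Ritz values $\theta_i\ge\alpha$. The block triangular form gives, as in [15, Lemma 2.2],

$$s_k=\phi_k(H)s_0,\qquad w_k=\phi_k(1)w_0+A_{21}\psi_k(H)s_0,\qquad\psi_k(\lambda)=\frac{\phi_k(\lambda)-\phi_k(1)}{\lambda-1}.\tag{2.4}$$

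## 3. The CG polynomial at the unit eigenvalue

We first describe the exponent. Let $\ell=\max_{v>0}v/\cosh v=0.6627\ldots$.

**Lemma 3.1.** *The maximum in (1.2) is attained, $q>0$, and a maximizing pair satisfies*

$$1+q=v/u=\coth u\coth v.\tag{3.1}$$

*Moreover, $\ell\gamma-1\le q\le\ell\gamma$, and $q\to0$ as $\alpha\to1/2$.*

*Proof.* Regard $v$ as a function of $u\ge\operatorname{arsinh}(1/\gamma)$. The ratio $v/u$ starts at $0$ and equals $1+(\log\gamma+o(1))/u$ for large $u$. Since $\gamma>1$, it has an interior maximum exceeding $1$. There $v/u=dv/du=\coth u\coth v$.

Every admissible pair has $u\le(\cosh v)/\gamma$, so $1+q\ge\ell\gamma$. At the maximum,

$$\cosh(v-u)\le\frac{\cosh v}{\cosh u}\le\gamma u,$$

so $v-u\le\ell\gamma u$. Finally, $e^v\le\gamma e^u$ gives $q\le\log\gamma/\operatorname{arsinh}(1/\gamma)$, which tends to $0$ as $\gamma\to1$. □

Fix a maximizing pair $(u,v)$ and set

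$$\zeta=\alpha\coth^2u,\qquad R(z)=\sqrt{\frac{z-\zeta}{z-\alpha}},\qquad R(\infty)=1,$$

with the branch cut on $[\alpha,\zeta]$. Since $(\zeta-\alpha)/(1-\alpha)=1/\cosh^2v$, we have $\zeta<1$ and

$$R_0:=R(0)=\coth u,\qquad R_1:=R(1)=\tanh v,\qquad R_0/R_1=1+q.$$

Define a measure on $[\alpha,\zeta]$ and its potential by

$$d\nu(\lambda)=\frac{1}{\pi R_1\lambda(1-\lambda)}\sqrt{\frac{\zeta-\lambda}{\lambda-\alpha}}\,d\lambda,\qquad W(\theta)=-\int\log|1-\lambda/\theta|\,d\nu(\lambda).$$

After inversion of the variable, the limit of this density as $\alpha\to0$ is the one found by Eremenko and Yuditskii [4] in an extremal problem for zeros of entire functions. Their constant is $1/\ell$.

Let $\mathcal S$ be the class of functions that are holomorphic off $[\alpha,\infty)$, positive on $(-\infty,\alpha)$, and have nonnegative imaginary part in the upper half-plane. By the exponential representation theorem [1], each $F\in\mathcal S$ satisfies

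$$\log F(z)=\log F(0)+\int_\alpha^\infty\Big(\frac1{\theta-z}-\frac1\theta\Big)\xi(\theta)\,d\theta\quad\text{for some }0\le\xi\le1.\tag{3.2}$$

**Lemma 3.2.** *The measure $\nu$ has mass $q$, and $\zeta<1/2$. For $\theta\ge\alpha$,*

$$W(\theta)\ge\log\max\{1,|1-1/\theta|\},\tag{3.3}$$

*with $W(\theta)=\log(1/\theta-1)$ on $[\alpha,\zeta]$. For $F\in\mathcal S$,*

$$0\le\lim_{\eta\downarrow0}\int\log|F(\lambda+i\eta)|\,d\nu(\lambda)-q\log F(0)\le W(\alpha).\tag{3.4}$$

*Proof.* Consider

$$\Phi(z)=\frac{1-R(z)/R_1}{z(1-z)}.$$

This function is regular at $1$, is $O(z^{-2})$ at infinity, and has residue $-q$ at $0$. On the cut, $-\pi^{-1}\operatorname{Im}\Phi(\lambda+i0)$ is the density of $\nu$. Cauchy's formula therefore shows that $\nu$ has mass $q$ and that

$$\Phi(z)=\int\Big(\frac1{z-\lambda}-\frac1z\Big)d\nu(\lambda).\tag{3.5}$$

Put $\Phi_0(\theta)=\operatorname{Re}\Phi(\theta-i0)$. On $(\alpha,\zeta)$ it equals $1/(\theta(1-\theta))$. On $(\zeta,\infty)$ it is positive, because $R$ is increasing there.

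For $\theta>\alpha$ and $0<\eta\le1$ we have $|\Phi(\theta-i\eta)|\le C(\theta-\alpha)^{-1/2}\theta^{-3/2}$. Integrating (3.5) along a horizontal line and letting $\eta\downarrow0$ thus gives $W(\theta)=\int_\theta^\infty\Phi_0>0$. By (3.2), (3.5) and the same domination, the middle expression in (3.4) equals $\int_\alpha^\infty\xi\Phi_0$. This proves (3.4).

Using the identity

$$\frac{\theta}{1-\theta}=\frac{\alpha}{1-\alpha}\,\frac{R_0^2-R^2}{R_1^2-R^2},\qquad R=R(\theta),$$

one checks that an antiderivative of $\Phi$ on $(\zeta,\infty)$ is

$$\log\frac\theta{|1-\theta|}-\log\frac{R_1+R}{|R_1-R|}+\frac{R_0}{R_1}\log\frac{R_0+R}{R_0-R}.$$

The singularities at $\theta=1$ cancel, and the value at infinity is $-2v+2(1+q)u=0$. Hence $W(\zeta)=\log(1/\zeta-1)$. Since $W>0$, this forces $\zeta<1/2$.

The derivative of $W(\theta)-\log(1/\theta-1)$ vanishes on $(\alpha,\zeta)$ and equals $R/(R_1\theta(1-\theta))>0$ on $(\zeta,1)$. This proves the stated equality, and (3.3) for $\theta\le1/2$. For $\theta\ge1/2$ the right-hand side of (3.3) is zero. □

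The next bound involves neither the step number nor the largest eigenvalue.

**Proposition 3.3.** *Apply CG to any symmetric matrix with spectrum in $[\alpha,\infty)$. If the relative energy norm error after $k$ steps is $E>0$, then the Ritz values satisfy*

$$\Gamma_k:=\prod_{i=1}^k\max\{1,|1-1/\theta_i|\}\le\Big(\frac1\alpha-1\Big)^{3/4}\Big(\frac{1+\sqrt{1-E^2}}E\Big)^q.\tag{3.6}$$

*Proof.* We may assume $k\ge1$, so that $E<1$. Let $\mu$ be the spectral measure of the initial residual, normalized by $\int\lambda^{-1}d\mu=1$. Let $\mu_k$ be its $k$-point Gauss rule, whose nodes are the $\theta_i$ [9]. Define three functions in $\mathcal S$:

$$F(z)=\int\frac{d\mu}{\lambda-z},\qquad F_k(z)=\int\frac{d\mu_k}{\lambda-z},\qquad G(z)=\int\frac{\phi_k^2\,d\mu}{\lambda-z}.$$

The Gauss rule is exact for the polynomial $(\phi_k(\lambda)^2-\phi_k(z)^2)/(\lambda-z)$. Therefore

$$G=\phi_k^2\,(F-F_k),\qquad G(0)=E^2,\qquad F_k(0)=1-E^2=:\hat E^2.\tag{3.7}$$

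As $G$ is rational, the limit in (3.4) can be taken under the integral. This gives $\int\log|G|\,d\nu\ge2q\log E$.

To bound $F-F_k$, let $h(z)=\hat E(1-z/\alpha)^{-1/2}\in\mathcal S$. On $(\alpha,\zeta)$ the boundary values of $h$ are purely imaginary, while $F$ and $F_k$ are real. Hence

$$|h|\,|F-F_k|=\big|\operatorname{Im}\big((F+h)\overline{(F_k+h)}\big)\big|\le|F+h|\,|F_k+h|.$$

Both $F+h$ and $F_k+h$ belong to $\mathcal S$. At $\lambda+i\eta$ their moduli are at least $\operatorname{Im}h$, which is bounded away from zero for $\lambda\in[\alpha,\zeta]$ and $0<\eta\le1$. By Fatou's lemma, the upper bound in (3.4) applies to their boundary values. Also $\int\log|h|\,d\nu=q\log\hat E+W(\alpha)/2$. Thus

$$\int\log|F-F_k|\,d\nu\le q\log\frac{(1+\hat E)(\hat E^2+\hat E)}{\hat E}+\frac32W(\alpha)=2q\log(1+\hat E)+\frac32W(\alpha).$$

By (3.3) and (3.7),

$$\log\Gamma_k\le\sum_iW(\theta_i)=-\int\log|\phi_k|\,d\nu\le q\log\frac{1+\hat E}E+\frac34W(\alpha).\qquad\square$$

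**Corollary 3.4.** *For every problem in $\mathcal P(\alpha,\Lambda)$, exact PCG satisfies*

$$\|r_k\|\le3\Lambda\alpha^{-7/4}(2/E_k)^q\,\|r_0\|\quad\text{whenever }E_k>0.$$

*Proof.* We have $|\phi_k(1)|\le\Gamma_k$ and

$$|\psi_k(\theta_j)|=\theta_j^{-1}\prod_{i\ne j}|1-1/\theta_i|\le\Gamma_k/\alpha.$$

The Gauss rule is exact for $\psi_k^2$, so $\|\psi_k(H)s_0\|\le\Gamma_k\|s_0\|/\alpha$. Also $\|s_k\|\le\sqrt{\Lambda/\alpha}\,\|s_0\|$. Now (2.4) gives $\|r_k\|\le(3\Lambda/\alpha)\Gamma_k\|r_0\|$, and (3.6) completes the proof. □

## 4. Residual growth under diagonal scaling

For $N\ge1$ put

$$\lambda_i=\frac{\alpha+\zeta}2-\frac{\zeta-\alpha}2\cos\frac{i\pi}N\quad(0\le i\le N),\qquad\beta=2-\frac{\alpha+\zeta}2\in(3/2,2),$$

and let $H=\operatorname{diag}(\lambda_0,\dots,\lambda_N,\beta I_{N+1})$. The mean eigenvalue of $H$ is $1$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal [10]. We can therefore choose an orthogonal matrix $[Z,B]$ of order $n=2N+3$, with $B$ a single column, such that

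$$A=ZHZ^T+BB^T$$

has unit diagonal. Take $f=Zs_0+B$ with $\|s_0\|=1$.

These problems belong to $\mathcal P(\alpha,2)$ and have $\kappa(A)<2/\alpha$. The diagonal scaling of [15] leaves them unchanged. So does the subsequent scalar scaling, if the Rayleigh quotient is taken at $Z[1;\dots;1]$. Since $A_{21}=0$ and $w_0=1$, (2.4) gives $w_k=\phi_k(1)$.

**Proposition 4.1.**

*(a) Let the squares of the first $N+1$ entries of $s_0$ be $\frac1{2N},\frac1N,\dots,\frac1N,\frac1{2N}$, and let the other entries vanish. Then*

$$E_N=\|s_N\|=\frac1{\cosh2Nu},\qquad|w_N|=\frac{\cosh2Nv}{\cosh2Nu}.\tag{4.1}$$

*(b) Let all entries of $s_0$ be equal. Then for every $2\le k\le N$,*

$$C^{-1}e^{-2ku}\le E_k\le Ce^{-2ku},\qquad\|r_k\|\ge|w_k|\ge C^{-1}E_k^{-q}.$$

*Proof.* Let $\omega$ be the arcsine probability measure on $[\alpha,\zeta]$. Let $\mathcal T_j$ be the Chebyshev polynomials of this interval, normalized by $\mathcal T_j(\alpha)=1$. The definition of $\zeta$ gives $\mathcal T_j(0)=\cosh2ju$ and $|\mathcal T_j(1)|=\cosh2jv$.

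The weights in (a) are the classical worst-case weights for CG; cf. [7]. They form the Lobatto rule for $\omega$, which is exact up to degree $2N-1$. Hence $\phi_N=\mathcal T_N/\mathcal T_N(0)$. Since $|\mathcal T_N(\lambda_i)|=1$ for all $i$, (4.1) follows.

In (b), the largest Ritz value $\theta_k$ is at least the Rayleigh quotient of $Hs_0$, so

$$\theta_k\ge\frac{\beta^3}{\beta^2+1/4}>\frac43.$$

Any two Ritz values are separated by an eigenvalue, so the others lie in $[\alpha,\zeta]$. Write $\phi_k=(1-\lambda/\theta_k)\chi$, where $\deg\chi=k-1$. The first factor exceeds $5/8$ on $[\alpha,\zeta]$ and exceeds $1/4$ at $1$. Comparison with the Lobatto rule gives $\int\chi^2d\omega\le11\|s_k\|^2$.

By the equality case of Lemma 3.2 and Jensen's inequality,

$$\log|\chi(1)|=-\int\log|\chi|\,d\nu\ge-\frac q2\log\Big(\frac1q\int\chi^2d\nu\Big).$$

Since $\nu\le C\omega$ and $\|s_k\|\le CE_k$, we obtain $|w_k|\ge C^{-1}E_k^{-q}$.

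The trial polynomial $(1-\lambda/\beta)\mathcal T_{k-1}/\mathcal T_{k-1}(0)$ gives the upper bound on $E_k$. The lower bound follows by expanding $\chi$ in Chebyshev polynomials:

$$1=\chi(0)^2\le2\sum_{j<k}\cosh^2(2ju)\int\chi^2d\omega\le Ce^{4ku}E_k^2.\qquad\square$$

In case (a), $|\phi_N(1)|\ge\frac12e^{2Nuq}$, while the last factor of (3.6) equals $e^{2Nuq}$. Thus (3.6) is attained within the factor $2\alpha^{-3/4}$ for every degree.

In case (b), the residual grows exponentially for arbitrarily many steps, although every eigenvector is present in $f$. The matrix whose eigenvector condition number enters [15, (8.4)] is symmetric here. That estimate fails because the CG polynomial, unlike the Chebyshev polynomial, need not be small in a gap of the spectrum.

## 5. A lower bound in finite precision arithmetic

An *$\varepsilon$-run* is a sequence that obeys (2.1) up to errors in the six displayed assignments. The norms of the errors in $z_k,\rho_k,p_k,\sigma_k,t_{k+1},r_{k+1}$ may be at most $\Lambda\varepsilon$ times, respectively,

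$$\|r_k\|,\quad\|r_k\|\|z_k\|,\quad\|z_k\|+\|b_kp_{k-1}\|,\quad\|p_k\|^2,\quad\|t_k\|+\|a_kp_k\|,\quad\|r_k\|+\|a_kp_k\|.$$

Errors in the two divisions can be absorbed in the vector updates. A run ends if it divides by zero.

Barring underflow and overflow, a floating-point implementation with a backward stable solver for $P$ produces an $\varepsilon$-run. Here $\varepsilon$ is the unit roundoff times a factor depending on $\Lambda$ and the dimension. From now on all symbols denote computed quantities, and

$$\operatorname{acc}(\varepsilon)=\sup_{\mathcal P(\alpha,\Lambda)}\ \sup_{\varepsilon\text{-runs}}\ \inf_kE_k.$$

In the examples of section 4, the preconditioner is applied through the scalar $z^{(2)}=B^Tr^{(1)}-r^{(2)}$ and the vector $z^{(1)}=r^{(1)}-Bz^{(2)}$. We perturb this scalar once.

**Proposition 5.1.** *Let $0<\varepsilon<1$ and $\delta_*:=1/\cosh^2(2Nv)\le\varepsilon$. In Proposition 4.1(a), perform all operations exactly, except that $z_N^{(2)}$ is multiplied by $1+\delta$. For $\delta=\delta_*$ this is an $\varepsilon$-run that breaks down, and all its iterates satisfy $E_k\ge1/\cosh2Nu$. Consequently,*

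$$\operatorname{acc}(\varepsilon)\ge e^{-2u}(\varepsilon/4)^{1/(2+2q)}.\tag{5.1}$$

*For any $K>N$ and all $\delta\ne\delta_*$ close enough to $\delta_*$, the run completes $K$ steps without breakdown and satisfies $E_k\ge E_N/2$ for $k\le K$.*

*Proof.* The computed vector is $z_N=[Zs_N-\delta w_NB;\,(1+\delta)w_N]$. Its error has norm at most $\sqrt2\,|\delta|\|r_N\|$, which is admissible for $|\delta|\le\varepsilon$. Moreover,

$$\rho_N=\|s_N\|^2-\delta w_N^2,$$

and by (4.1) this vanishes at $\delta=\delta_*$. In that case $p_N=z_N$ and

$$\sigma_N=s_N^THs_N-(2+\delta_*)\|s_N\|^2<0.$$

Thus $t_{N+1}=t_N$, and the computation of $b_{N+1}$ divides by zero. The earlier errors $E_k$ decrease monotonically to $E_N$.

For the smallest admissible $N$ we have $e^{2(N-1)v}\le2\varepsilon^{-1/2}$. Together with $E_N\ge e^{-2Nu}$ and $v/u=1+q$, this gives (5.1).

For $\delta\ne\delta_*$ and $j\ge N$, put $\tilde p_j=(\rho_N/\rho_j)p_j$. Then

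$$\tilde p_{j+1}=\tilde p_j+\frac{\rho_N}{\rho_{j+1}}z_{j+1},\qquad a_jp_j=\frac{\rho_N\,\tilde p_j}{\tilde p_j^TM\tilde p_j}.$$

Let $\delta\to\delta_*$, so that $\rho_N\to0$ and $a_Np_N\to0$. Induction on $j>N$ shows that $r_j\to r_N$, that $\rho_j\to\|s_N\|^2>0$, and that $\tilde p_j$ has the same limit as $p_N$. The last denominator therefore has a negative limit, and every step $a_jp_j$ tends to zero. □

The stagnation in the last part resembles the jamming of the Fletcher–Reeves method described by Powell [14]. The proof also applies to Proposition 4.1(b), with $\delta_*=\|s_N\|^2/w_N^2\le CE_N^{2+2q}$, and gives (5.1) with another constant.

By (3.1), $v\tanh v=u\coth u>1$, so $v>1.199$ and $\cosh^2(16v)>2^{53}$. For $\varepsilon=2^{-53}$ we can therefore take $N=8$, a system of order 20, for every $\alpha$. The table lists rounded values of the formulas above.

| $\alpha$ | bound on $\kappa(A)$ | $q$ | $1/(2+2q)$ | error $E_8$ at breakdown |
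|---|---|---|---|---|
| $10^{-1}$ | 20 | 1.11 | 0.237 | $1.0\cdot10^{-4}$ |
| $10^{-2}$ | 200 | 5.63 | 0.075 | 0.11 |
| $10^{-3}$ | 2000 | 19.96 | 0.024 | 0.69 |

## 6. A matching upper bound

We now show that errors in all operations cannot produce a worse exponent. The method is to apply Proposition 3.3 to the tridiagonal matrix of the computed coefficients. Throughout, $L$ is an integer larger than a suitable constant depending on $\alpha$ and $\Lambda$.

The first lemma adapts known arguments on local orthogonality [17] and on computed Ritz values [13]. We include the proof because our errors are much larger than those of ordinary rounding.

**Lemma 6.1.** *Let $\alpha I\preceq H\preceq\Lambda I$, $0<\tau\le1$, $\Delta=\tau^2L^{-9}$ and $k<L$. Starting from $\|s_0\|=1$ and $d_{-1}=0$, carry out steps $j=0,\dots,k$ of*

$$\rho_j=\|s_j\|^2,\qquad d_j=s_j+b_jd_{j-1},\qquad\sigma_j=d_j^THd_j,\qquad s_{j+1}=s_j-a_jHd_j,$$

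*with $a_j,b_j$ as in (2.1). Allow errors of norm at most $\Delta$ in the first three relations and $(1+|a_j|)\Delta$ in the last. Assume $\|s_j\|\ge\tau$ for $j\le k$. Then no division by zero occurs, and for $j\le k$ we have $\|d_j\|=O(\|s_j\|)$ and*

$$\frac1{2\Lambda}\le a_j\le\frac2\alpha,\qquad\|s_{j+1}\|_{H^{-1}}^2\le\Big(1-\frac\alpha{4\Lambda}\Big)\|s_j\|_{H^{-1}}^2.\tag{6.1}$$

*Moreover, the symmetric tridiagonal matrix $T$ of order $k+1$ with*

$$T_{00}=\frac1{a_0},\qquad T_{jj}=\frac1{a_j}+\frac{b_j}{a_{j-1}},\qquad T_{j-1,j}=\frac{\sqrt{b_j}}{a_{j-1}}$$

*satisfies $\|T\|=O(1)$ and $T\succeq(\alpha-1/L)I$.*

*Proof.* Assume (6.1) for all indices below $j$. Then $\rho_i=(1+O(L^{-9}))\|s_i\|^2$ for $i\le j$, and every product of consecutive $b_i$ up to index $j$ is $O(1)$. For $i<j$, the relation $\sigma_i=\rho_i/a_i$ gives $\|d_i\|=O(\|s_i\|)$. The recurrence then gives the same bound for $d_j$. Substitution yields, for $i<j$,

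$$\begin{aligned}s_{i+1}^Td_i&=b_i\,s_i^Td_{i-1}+O(\Delta),\\s_{i+1}^Ts_i&=a_ib_i\,d_i^THd_{i-1}+O(\Delta),\\a_i\,d_{i+1}^THd_i&=s_{i+1}^Ts_i+O(\Delta).\end{aligned}\tag{6.2}$$

Thus $s_i^Td_{i-1}$ and $d_i^THd_{i-1}$ both obey $X_{i+1}=b_iX_i+O(\Delta)$ with $X_0=0$. They are therefore $O(L\Delta)$ for $i\le j$.

Expanding $\|s_j+b_jd_{j-1}\|^2$ and $\|d_j-b_jd_{j-1}\|_H^2$, we obtain

$$\alpha\rho_j-O(L\Delta)\le\sigma_j\le\Lambda\rho_j+O(L\Delta).$$

Since $L\Delta=O(L^{-8}\rho_j)$, the bounds on $a_j$ follow. Then

$$\|s_{j+1}\|_{H^{-1}}^2=\|s_j\|_{H^{-1}}^2-a_j\rho_j+O(L\Delta)$$

proves (6.1) at index $j$. All constants were derived from (6.1), so they do not grow during the induction. The second line of (6.2) now holds for $i=j$ too, and gives $s_{j+1}^Ts_j=O(L\Delta)$.

The entries of $T$ are $O(1)$, so it remains to bound its smallest eigenvalue. Put

$$\hat s_j=\frac{(-1)^js_j}{\sqrt{\rho_j}},\qquad o_j=\frac{(-1)^{j+1}s_{j+1}}{a_j\sqrt{\rho_j}},\qquad S_j=[\hat s_0,\dots,\hat s_j],$$

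and let $T_j$ be the leading block of $T$ of order $j+1$. Then $o_{j-1}=T_{j-1,j}\hat s_j$, and eliminating the directions gives

$$HS_j=S_jT_j+o_je^T+D_j.\tag{6.3}$$

The columns of $D_j$ are $O(L^{-8})$. So are the numbers $\|\hat s_j\|^2-1$, $\hat s_j^T\hat s_{j-1}$ and $\hat s_j^To_j$.

Let $Y$ be the part of $S_j^TS_j$ above its first superdiagonal. The matrix $YT_j-T_jY$ is strictly upper triangular. Multiply (6.3) by $S_j^T$, subtract the transpose, and take the strictly upper triangular part. This shows that all entries of $YT_j-T_jY+S_j^To_je^T$ are $O(L^{-8})$. For a unit eigenvector $\xi$ of $T_j$ we obtain Paige's relation

$$(e^T\xi)\,o_j^TS_j\xi=O(L^{-7}).\tag{6.4}$$

Suppose that, for some $j\ge1$, an eigenvalue $\theta$ of $T_j$ satisfies

$$\theta\le\min\{\alpha,\lambda_{\min}(T_{j-1})\}-L^{-2}.$$

Its unit eigenvector $\xi=[\xi';\xi_j]$ has $\xi'=-\xi_jT_{j-1,j}(T_{j-1}-\theta I)^{-1}e$, so $|\xi_j|\ge L^{-2}/C$. Expanding in eigenvectors of $T_{j-1}$ and using (6.4), we find

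$$\hat s_j^TS_{j-1}\xi'=-\xi_j\,o_{j-1}^TS_{j-1}(T_{j-1}-\theta I)^{-1}e=\xi_j\,O(L^{-4}).$$

Hence $|\hat s_j^TS_j\xi|\ge|\xi_j|/2$, and so

$$(S_j\xi)^T(H-\theta I)S_j\xi\ge L^{-6}/C.$$

By (6.3) and (6.4), the left-hand side is $O(L^{-7})$, a contradiction.

Thus $\min\{\alpha,\lambda_{\min}(T_j)\}$ drops by at most $L^{-2}$ per step. Since $T_{00}\ge\alpha-L^{-2}$ and $k+1\le L$, the claim follows. □

Put $g_j=\|s_j\|^{-q}$. Then $g_0=1$, and (6.1) gives $g_i=O(g_j)$ for $i\le j$. The next lemma controls the last two lines of (2.2).

**Lemma 6.2.** *Under the assumptions of Lemma 6.1, let vectors $h_j,\pi_j$ satisfy $h_0=O(\eta)$, $\pi_{-1}=0$ and*

$$\pi_j=h_j+b_j\pi_{j-1}+O(\eta g_j),\qquad h_{j+1}=h_j-a_j\pi_j+O(\eta g_j)\qquad(j<k).$$

*Then $h_j=O(L\eta g_j)$ for $j\le k$.*

*Proof.* It suffices to treat $h_k$. Eliminating $\pi_j$ gives

$$h_{j+1}=a_j(T_{jj}-1)h_j-a_ja_{j-1}T_{j-1,j}^2h_{j-1}+O(\eta g_j),$$

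where the middle term is absent for $j=0$. Let $T_{[i,j]}$ be the principal block with indices $i,\dots,j$. The recurrence for tridiagonal determinants yields

$$h_k=\sum_{i=0}^kK_i\,O(\eta g_i),\qquad K_i=a_i\cdots a_{k-1}\det(T_{[i,k-1]}-I),\qquad K_k=1.$$

We must show that $K_i=O(g_k/g_i)$ for $i<k$.

Write $J=T_{[i,k-1]}$. The Schur complement of the leading $i\times i$ block in $T_{k-1}$ has pivots $1/a_i,\dots,1/a_{k-1}$ and eigenvalues at least $\alpha/2$. It differs from $J$ only in the first diagonal entry, which in $J$ is larger by a nonnegative $O(1)$ amount. Hence

$$1\le a_i\cdots a_{k-1}\det J\le C.\tag{6.5}$$

Apply $k-i$ steps of exact CG to $T_{[i,k]}+I/L\succeq\alpha I$, with the first unit vector as initial residual. The Ritz values are the eigenvalues of $J+I/L$, and the residual norm is

$$\frac{T_{i,i+1}\cdots T_{k-1,k}}{\det(J+I/L)}\ge C^{-1}\sqrt{\rho_k/\rho_i}.$$

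Here we used (6.5) and $\det(J+I/L)\le e^{2/\alpha}\det J$. The matrix has condition number $O(1)$, so the relative energy error obeys a lower bound of the same form. Proposition 3.3 now gives

$$\prod_{\theta\in\operatorname{spec}J}\max\Big\{1,\Big|1-\frac1{\theta+1/L}\Big|\Big\}=O(g_k/g_i).$$

The function $\log\max\{1,|1-1/\theta|\}$ is Lipschitz on $[\alpha/2,\infty)$, and there are fewer than $L$ factors. Removing the shift therefore costs only a constant factor. Finally, (6.5) gives $|K_i|\le C\prod_\theta|1-1/\theta|$, which completes the proof. □

**Proposition 6.3.** *Let $\varepsilon$ be sufficiently small in terms of $\alpha$ and $\Lambda$. On every problem in $\mathcal P(\alpha,\Lambda)$, every $\varepsilon$-run produces, within $L=\lceil(4\Lambda/\alpha)\log(1/\varepsilon)\rceil$ steps, an iterate with*

$$E_k\le C(\varepsilon L^{22})^{1/(2+2q)}.$$

*Together with (5.1), this proves (1.3).*

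*Proof.* Scale $f$ so that $\|s_0\|=1$, and set

$$\tau=(\varepsilon L^{22})^{1/(2+2q)}\le1,\qquad\Delta=\tau^2L^{-9}=\varepsilon L^{13}\tau^{-2q}.$$

Suppose that the run has produced $r_0,\dots,r_k$ with $k<L$, that $\|s_j\|_{H^{-1}}$ is nonincreasing up to index $k$, and that

$$\|s_j\|\ge\tau,\qquad\|r_j\|\le L^3g_j,\qquad\|c_j\|\le\varepsilon L^7g_j\qquad(j\le k).\tag{6.6}$$

This holds for $k=0$. Note that $g_j\le\tau^{-q}$.

*Verifying the assumptions of Lemma 6.1.* By (2.3),

$$\rho_j=\|s_j\|^2+O(\varepsilon L^{10}g_j^2).$$

The error is below $\Delta$, so $\rho_j>0$ and $\rho_j/\rho_i=O(1)$ for $i\le j$. Summing the inequalities

$$\frac{\|p_j\|}{\rho_j}\le(1+\Lambda\varepsilon)\Big(\frac{\|z_j\|}{\rho_j}+\frac{\|p_{j-1}\|}{\rho_{j-1}}\Big)$$

gives $\|p_j\|=O(L^4g_j)$. The errors in the left column of (2.2) are therefore $O(\varepsilon L^4g_j)$. Those in the right column are $(1+|a_j|)O(\varepsilon L^4g_j)$.

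The same summation gives $\|d_j^c\|=O(\varepsilon L^8g_j)$. By (2.3),

$$\sigma_j=d_j^THd_j+O(\varepsilon L^{12}g_j^2).$$

For large $L$, all these errors, including the term $a_jA_{21}^Td_j^c$, are within the limits of Lemma 6.1. Thus step $k$ is completed, (6.1) holds, and $\|d_j\|=O(1)$.

*Continuing the induction.* Apply Lemma 6.2 to $(c_j,d_j^c)$ with $\eta=\varepsilon L^4$, and to $(w_j,d_j^w)$ with $\eta=1$. For $j\le k$ this improves (6.6) to

$$\|c_j\|=O(\varepsilon L^5g_j),\qquad\|r_j\|=O(Lg_j).$$

Repeating the two summations gives $\|p_k\|=O(L^2g_k)$ and $\|d_k^c\|=O(\varepsilon L^6g_k)$. Hence

$$\|r_{k+1}\|=O(L^2g_k),\qquad\|c_{k+1}\|=O(\varepsilon L^6g_k).\tag{6.7}$$

If $\|s_{k+1}\|\ge\tau$, then $g_k=O(g_{k+1})$, and (6.6) holds at index $k+1$ for large $L$.

*The final error.* If the induction ran for $L$ steps, (6.1) would give $\|s_L\|^2\le(\Lambda/\alpha)\varepsilon<\tau^2$. So there is a first index $k\le L$ with $\|s_k\|<\tau$. By (6.7), $\|c_k\|=O(\varepsilon L^6\tau^{-q})=O(\tau)$.

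Up to this index, $\|t_j\|=O(L^5\tau^{-q})$. Adding the local errors, as in [8], shows that $r_k$ differs from the true residual $M(t-t_k)$ by $O(\varepsilon L^6\tau^{-q})=O(\tau)$.

The first and third coordinates of the true residual are $Z^TA(x-x_k)$ and $U^T(x-x_k)$. Both are thus $O(\tau)$, and $H\succeq\alpha I$ gives $\|x-x_k\|_A=O(\tau)$. Since $\|x\|_A^2=s_0^TH^{-1}s_0\ge1/\Lambda$, the result follows. □

## 7. Conclusions

For unmodified PCG on $\mathcal P(\alpha,\Lambda)$, the number $q(\alpha)$ governs both the growth of the exact residual and the worst-case attainable accuracy. Placing the unit eigenvalue inside the spectral interval of $H$ improves neither exponent, since our extremal examples already have this property.

What matters is the ratio of the unit eigenvalue to the smallest eigenvalue of $H$. If $A$ is scaled so that $H\succeq I/2$, then $\Gamma_k=1$ and the exact residuals stay bounded. In that case, for fixed $\Lambda$, Lemma 3.1 and Proposition 6.3 guarantee a primal accuracy of $\varepsilon^{1/2-o(1)}$. For every $\alpha<1/2$ both guarantees fail.

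The lower bound uses an adversarial error. It rules out any better guarantee derived from the usual model of rounding errors, but it does not describe a particular round-to-nearest computation. Methods that update the residual as in [5], or that restart, are not covered by it. We have not tried to optimize the logarithmic factor in (1.3).
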